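# Two-variable Logic with Counting and Nested Total Preorders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-variable logic with counting ($\mathrm C^2$), with arbitrary unary and binary predicates, over structures that carry a linear order, its successor, and a chain $E_1\subseteq\dots\subseteq E_k$ of equivalence relations whose classes are intervals. The $\mathrm C^2$ sentence may be accompanied by a monadic second-order sentence about the order, the equivalences and the unary predicates. We prove that satisfiability of such a pair over countable (finite or infinite) structures is decidable and Ackermann-complete, even when $k$ is part of the input. Charatonik and Witkowski proved decidability of $\mathrm C^2$ for $k=0$ over finite structures. As a consequence of our theorem, both finite and general satisfiability are decidable for $\mathrm C^2$ with any number of nested total preorders. Finite satisfiability becomes undecidable if two of the equivalences need not be nested, or if one adds the relation connecting each class of one equivalence with the next class.

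## 1. Introduction

The two-variable fragment $\mathrm{FO}^2$ and its extension $\mathrm C^2$ with counting quantifiers are among the basic decidable fragments of first-order logic [GKV97, GOR97, PH05]. Neither can say that a relation is an order or an equivalence. It is therefore common to fix the meaning of some binary symbols in advance and to ask whether decidability survives.

With counting and unrestricted further binary predicates, it rarely does. Finite satisfiability of $\mathrm C^2$ is decidable with two forests [CW13]. One equivalence relation preserves decidability, but two do not [PH14]. The result closest to ours is the main theorem of Charatonik and Witkowski [CW16]: finite satisfiability of $\mathrm C^2$ with one linear order and its successor is decidable. They showed this problem to be equivalent to reachability in vector addition systems, which is now known to be Ackermann-complete, and they named infinite structures and preorders among the open directions. Bednarczyk and Witkowski [BW20] later showed that adding an arbitrary equivalence relation to this logic makes it undecidable.

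More is known without counting. Fiuk, Kieroński and Michielini [FKM25] proved that finite satisfiability of $\mathrm{FO}^2$ with a chain of nested total preorders is NExpTime-complete, and ExpSpace-complete when their successor relations are available. Toruńczyk and Zeume [TZ21] combined $\mathrm{FO}^2$ with monadic second-order logic (MSO) over countable orders. Combinations of MSO with counting have also been studied. In [KVZ15] the structures are finite and the part visible to MSO has bounded tree-width, while in [HPR23] the two logics share no binary symbols. Neither setting lets both logics use a common linear order of unbounded size.

In this paper we extend the theorem of [CW16] in two directions at once.

- **Nested preorders.** Besides the order and its successor we allow any number of nested equivalence relations with convex classes or, equivalently, a chain of total preorders coarsening the order. As far as we know, decidability is new already for one total preorder over finite structures.
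- **Infinite structures.** We replace finiteness by an arbitrary MSO condition on the order, the equivalences and the unary predicates of a countable structure. This covers, for example, finite orders, $\omega$, $\mathbb Z$, $\mathbb Q$, well-orders and arbitrary linear orders.

The combined problem is Ackermann-complete (Theorem 5.12), so it lies in the same complexity class as the problem of [CW16]. Section 3 shows that nesting cannot be dropped and that, in contrast with [FKM25], the successor relation of a preorder cannot be added.

Our algorithm is a reduction to multicounter automata with nested zero tests, whose emptiness problem was solved by Reinhardt [Rei08]. We first replace the binary predicates by matchings that respect the order. The main difficulty is to verify several such matchings on an arbitrary countable order by a *finite* run. We show that each matching has a part checkable in MSO and a part supported by a well-order or a reversed well-order. The latter can be described by nested $\omega$-loops, and we bound their nesting depth independently of the counter values. Nested zero tests then serve both to verify these loops and to pass from one equivalence to the next.

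## 2. Preliminaries

Signatures are finite and consist of unary and binary symbols. "Countable" includes "finite". An equivalence relation on a linear order is *convex* if its classes are convex sets.

A *$k$-nested order* is a nonempty set with a linear order $<$, its induced successor relation $+1$, and convex equivalence relations $E_1\subseteq\dots\subseteq E_k$. An element need not have a successor. We write $E_0$ for equality and $E_{k+1}$ for the total relation. The *level* of two distinct elements $x,y$ is the least $j$ with $E_j(x,y)$. A *$k$-nested structure* is an expansion of a $k$-nested order by arbitrary unary and binary relations.

Let $I_k=\{<,+1,E_1,\dots,E_k\}$. Following [CW16], we write $\mathrm C^2(*,b,I)$ for $\mathrm C^2$ with distinguished symbols $I$, any number of unary symbols and $b$ further binary symbols, where $b=*$ means any number. A *monadic constraint* is an MSO sentence that uses only unary symbols and symbols from $I_k$. It may share its unary symbols with a $\mathrm C^2$ sentence.

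An *automaton* has finitely many states, among them distinct states $q_I$ and $q_F$, finitely many counters ranging over $\mathbb N$, and sets of counters $Z_1,\dots,Z_k$ called *test sets*. A transition changes the state and performs at most one action. It may increment a counter, decrement a positive counter, or perform $\mathit{test}_j$, which is possible only if all counters in $Z_j$ are zero. A run is *accepting* if it leads from $(q_I,\vec0)$ to $(q_F,\vec0)$, and the automaton is *nonempty* if it has such a run. The automaton is *nested* if $Z_1\subseteq\dots\subseteq Z_k$.

By Ackermann we mean the class $\mathbf F_\omega$, which is closed under primitive recursive reductions [Sch16].

**Fact 2.1.** Nonemptiness of nested automata is decidable [Rei08] and belongs to Ackermann [GCL25, Corollary VI.5]. It is Ackermann-hard already without tests [CO21, Ler21]. For automata with two counters and test sets $\{1\},\{2\}$ it is undecidable [Min67].

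## 3. Two undecidable extensions

We begin by encoding runs in finite structures. As in [CW16, Section 5], a binary relation pairs increments with decrements. A zero test is a class boundary that the relevant pairs cannot cross.

**Lemma 3.1.** *Given an automaton $A$ with test sets $Z_1,\dots,Z_k$, one can construct in polynomial time a $\mathrm C^2$ sentence $\varphi_A$, using $I_k$, unary symbols and one more binary symbol, with the following properties.*

1. *If $\varphi_A$ has a finite linearly ordered model in which $+1$ is the successor and all $E_j$ are convex equivalences, then $A$ is nonempty.*
2. *If $A$ is nonempty, then $\varphi_A$ has such a model, with $E_i\subseteq E_j$ whenever $Z_i\subseteq Z_j$.*

*Proof.* We use a unary symbol for each transition and a binary symbol $s$. The sentence says the following.

- Each element carries exactly one transition, and these transitions form a path from $q_I$ to $q_F$.
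- If $s(x,y)$, then $x<y$ and $x$ increments the counter that $y$ decrements. Each increment has exactly one outgoing $s$-edge, and each decrement has exactly one incoming $s$-edge.
- If $s(x,y)$ and $x$ increments a counter in $Z_j$, then $E_j(x,y)$.
- If $y$ performs $\mathit{test}_j$ and $x<y$, then $\neg E_j(x,y)$.

In a model, the value of a counter after a prefix is the number of its $s$-edges leaving that prefix. Values are therefore nonnegative, and zero at the end. Suppose that $z$ performs $\mathit{test}_j$ and that an edge $(x,y)$ of a counter in $Z_j$ satisfies $x<z<y$. Convexity gives $E_j(x,z)$, contrary to the last condition. So the path is an accepting run.

Conversely, given an accepting run, join the $i$-th increment of each counter to its $i$-th decrement. Start a new $E_j$-class at every action $\mathit{test}_l$ with $Z_l\supseteq Z_j$. This gives the required model. ∎

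**Corollary 3.2.** *Finite satisfiability of $\mathrm C^2(*,1,\{<,+1,E_1,E_2\})$ is undecidable when $E_1,E_2$ are convex equivalences that need not be nested.*

For a convex equivalence $E$, let $S_E(x,y)$ mean that the class of $y$ immediately follows the class of $x$. Representing configurations by classes, as in [MSZ13], gives a second undecidable case.

**Theorem 3.3.** *Finite satisfiability of $\mathrm C^2(*,1,\{<,E,S_E\})$, where $E$ is a convex equivalence, is undecidable.*

*Proof.* For a two-counter automaton with test sets $\{1\},\{2\}$ we state the following conditions, where $c\in\{1,2\}$.

- Each class has exactly one *head*, and each of its other elements is a $1$-token or a $2$-token. The first and the last class have no tokens.
- The heads of all classes but the last carry transitions that form a path from $q_I$ to $q_F$.
- A class has exactly one $c$-token marked *removed* if its head decrements $c$, and none otherwise.
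- A class has exactly one $c$-token marked *added* if the preceding head increments $c$, and none otherwise.
- A class whose head tests $c$ has no $c$-tokens.
- The relation $s$ is contained in $S_E$ and maps the non-removed $c$-tokens bijectively onto the non-added $c$-tokens.

All these conditions are expressible in the logic. They say precisely that the numbers of tokens in consecutive classes are the counter values along an accepting run. ∎

## 4. Hardness of $\mathrm C^2(*,1,I_k)$

Lemma 3.1 also shows that any decision procedure for our logic must decide nonemptiness of automata with nested zero tests.

**Theorem 4.1.** *Nonemptiness of nested automata with $k$ test sets reduces in polynomial time to satisfiability of $\mathrm C^2(*,1,I_k)$ over each of the following classes of $k$-nested structures: finite ones, those of order type $\omega$, those of order type $\mathbb Z$, and well-ordered ones. These problems are Ackermann-hard for every $k\ge0$.*

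*Proof.* For finite structures use Lemma 3.1. For the other classes, relativise $\varphi_A$ to a fresh unary predicate $U$. Add that $U$ is convex, that it has a least and a greatest element, and that every element of $U$ but the least has a predecessor. In these classes such a set is finite. Conversely, any finite model can be extended to the required order type by elements outside $U$. Hardness follows from Fact 2.1. ∎

## 5. Satisfiability of $\mathrm C^2(*,*,I_k)$ with monadic constraints

Fix a $\mathrm C^2(*,*,I_k)$ sentence $\varphi$ and a monadic constraint $\psi$. Up to Theorem 5.12, all structures and words are countable. Sections 5.1–5.3 deal with local consistency and reduce the problem to MSO with matchings. Sections 5.4 and 5.5 collect tools, and Sections 5.6 and 5.7 deal with the existence of the matchings.

### 5.1. Normal form and profiles

Every quantifier can be expressed through quantifiers $\exists^{\ge c}$. Naming quantified subformulas by fresh unary predicates, from the inside out, we may assume that

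$$\varphi=\forall x\,\chi_0(x)\wedge\bigwedge_{i}\forall x\,\big(P_i(x)\leftrightarrow\exists^{\ge c_i}y\,\chi_i(x,y)\big),\tag{1}$$

where $\chi_0$ and all $\chi_i$ are quantifier-free. This step only expands models, so it does not affect $\psi$. Let $C\ge1$ be an upper bound on the numbers $c_i$.

A *1-type* is a complete atomic description of one element of a $k$-nested structure. A *2-type* is such a description of an ordered pair of distinct elements. Let $\mathcal T$ be the set of 2-types. We write $\mathrm{tp}(x,y)$ for the 2-type of $(x,y)$, and $\tau^{-1}$ for $\tau$ with its variables exchanged.

A *profile* $p$ consists of a 1-type and numbers $p(\tau)\in\{0,\dots,C\}$ for $\tau\in\mathcal T$, where $p(\tau)>0$ only if $\tau$ gives that 1-type to its first variable. The profile $p_x$ of an element $x$ consists of its 1-type and the numbers

$$p_x(\tau)=\min\big(C,\ |\{y\ne x:\mathrm{tp}(x,y)=\tau\}|\big).$$

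Whether $x$ satisfies the conditions imposed on it by (1) depends only on $p_x$. So we can compute a set $\mathcal P$ of profiles such that a structure satisfies $\varphi$ exactly when the profiles of all its elements belong to $\mathcal P$.

### 5.2. Close and far pairs

Intuitively, only the first few and the last few realisations of a profile need individual treatment. This idea underlies the kings of [CW16, Section 6.3]. We apply it within every class, so there may be infinitely many exceptional elements, but each element has only boundedly many to consider.

Take a $k$-nested order whose elements $x$ are labelled by profiles $p_x\in\mathcal P$, and put $N=2C|\mathcal T|+1$. An element $y$ of an $E_j$-class is *extreme* in that class if fewer than $N$ of its elements with profile $p_y$ are $\le y$, or fewer than $N$ of them are $\ge y$.

An element $y\ne x$ is a *landmark* of $x$ if it is the successor or predecessor of $x$, or if it is extreme in the $E_j$-class of $x$ for some $j\in\{1,\dots,k+1\}$. Each element has at most $m_1=2+2N(k+1)|\mathcal P|$ landmarks. Two distinct elements are *close* if one is a landmark of the other, and *far* otherwise.

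A 2-type $\tau$ *fits* $(x,y)$ if it agrees with the 1-types in $p_x,p_y$ and with the distinguished relations on $(x,y)$. It is *spare* for $(x,y)$ if moreover $p_x(\tau)=p_y(\tau^{-1})=C$.

**Lemma 5.1.** *In a model of $\varphi$, labelled by its actual profiles, every far pair has a spare 2-type.*

*Proof.* Let $x<y$ be far and of level $j$. Neither is extreme in their $E_j$-class. Choose in this class $N$ elements $x'\le x$ with profile $p_x$ and $N$ elements $y'\ge y$ with profile $p_y$.

By convexity, each pair $(x',y')$ has level $j$. It is not a successor pair, since some element lies strictly between $x$ and $y$. Hence its 2-type fits $(x,y)$. Every element $z$ has at most $C|\mathcal T|$ partners $z'$ with $p_z(\mathrm{tp}(z,z'))<C$. So at most $2NC|\mathcal T|<N^2$ of the pairs $(x',y')$ have a 2-type that is not spare for $(x,y)$. ∎

### 5.3. Local consistency

**Definition 5.2.** A *matching constraint* over a finite alphabet $\Gamma$ is a triple $(A,B,j)$ with $A,B\subseteq\Gamma$ and $1\le j\le k+1$. We call $j$ its level. A $\Gamma$-labelled $k$-nested order satisfies it if there is a bijection $f$ from the elements with labels in $A$ onto those with labels in $B$ such that always $x<f(x)$ and $(x,f(x))$ has level $j$.

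The next proposition eliminates the undistinguished binary symbols. Its colouring argument, and the distinction between mutual and one-way witnesses, come from the chromatic structures of Pratt-Hartmann [PH05].

**Proposition 5.3.** *One can compute in elementary time an alphabet $\Gamma$, an MSO sentence $\psi'$ and a finite set of matching constraints such that $\varphi\wedge\psi$ has a $k$-nested model if and only if some $\Gamma$-labelled $k$-nested order satisfies $\psi'$ and these constraints.*

*Proof.* Let $m=m_1+C|\mathcal T|$ and fix $2m^2+1$ colours. A letter of $\Gamma$ consists of a profile from $\mathcal P$, a colour, a list of at most $m_1$ 2-types, and a list of at most $C|\mathcal T|$ *requests*. A request is a pair $(\tau,\gamma)$ of a 2-type and a colour, marked as *one-way* or *mutual*. The sentence $\psi'$ states the following.

- **(L1)** The list of 2-types of $x$ has one entry for each landmark of $x$, in increasing order, and the entry for $y$ fits $(x,y)$. If $x$ and $y$ are landmarks of each other, the two entries are mutually inverse. Thus, taking inverses where needed, every close pair has a well-defined *recorded* type.
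- **(L2)** Let $n(x,\tau)$ be the number of $y$ close to $x$ such that $(x,y)$ has recorded type $\tau$. Let $r(x,\tau)$ be the number of requests of $x$ with type $\tau$. Then $\min(C,n(x,\tau)+r(x,\tau))=p_x(\tau)$.
- **(L3)** Every far pair has a spare type.
- **(L4)** The one-way requests of $x$ can be given pairwise distinct *targets*. A target for $(\tau,\gamma)$ is an element $y$ of colour $\gamma$, far from $x$, such that $\tau$ fits $(x,y)$, $p_y(\tau^{-1})=C$, and no request of $y$ mentions the colour of $x$.
- **(L5)** The mutual requests of $x$ mention pairwise distinct colours, none of which is the colour of a landmark of $x$. Their types contain neither $+1(x,y)$ nor $+1(y,x)$.
- **(L6)** The sentence $\psi$ holds when the unary predicates are read from the profiles.

Conditions (L1)–(L5) are first-order, since they count only up to fixed thresholds. For all colours $\gamma,\gamma'$ and every $\tau\in\mathcal T$ that contains $x<y$, we add the matching constraint $(A,B,j)$, where

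- $A$ is the set of letters of colour $\gamma$ with the mutual request $(\tau,\gamma')$,
- $B$ is the set of letters of colour $\gamma'$ with the mutual request $(\tau^{-1},\gamma)$,
- $j$ is the level specified by $\tau$.

*From a model to a labelling.* Use the actual profiles, and record the actual types of close pairs. For each $x$ and $\tau$, let $x$ *select* $C$ far elements $y$ with $\mathrm{tp}(x,y)=\tau$, or all of them if there are fewer. Write $x\rightsquigarrow y$ if $y$ is selected by $x$ or is a landmark of $x$. This relation has out-degree at most $m$.

Join distinct $x,z$ by an undirected edge whenever $x\rightsquigarrow y\rightsquigarrow z$ for some $y$. Every nonempty finite subgraph has a vertex of degree at most $2m^2$. Hence the finite subgraphs, and by compactness the whole graph, have a proper colouring with our colours. Fix one. For each $y$ selected by $x$, give $x$ a request consisting of $\mathrm{tp}(x,y)$ and the colour of $y$. The request is mutual if $y$ also selects $x$, and one-way otherwise.

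Conditions (L1), (L2) and (L6) are immediate, and (L3) is Lemma 5.1.

For (L4), suppose that $x$ selects $y$ but $y$ does not select $x$. Then $p_y(\mathrm{tp}(y,x))=C$. Every $z$ selected by $y$ satisfies $z\ne x$ and $x\rightsquigarrow y\rightsquigarrow z$, so its colour differs from that of $x$. Thus $y$ is a target.

For (L5), suppose that $x$ and $y$ select each other. They are far, so they are not a successor pair and $y$ is not a landmark of $x$. Every $z\ne y$ with $x\rightsquigarrow z$ satisfies $y\rightsquigarrow x\rightsquigarrow z$, so its colour differs from that of $y$. This proves (L5). It also shows that the mutually selecting pairs form the bijections required by the matching constraints.

*From a labelling to a model.* Fix the bijections and the targets. Give each element the 1-type in its profile, and assign 2-types in four stages.

1. Close pairs receive their recorded types.
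2. A pair $(x,y)$ matched by the constraint for $\gamma,\gamma',\tau$ receives $\tau$. By (L5), applied to both elements, this pair is far. The type $\tau$ fits it: the 1-types agree by (L2), the order and the level agree by the constraint, and neither $\tau$ nor the pair involves the successor relation. Each mutual request takes part in exactly one constraint, and different mutual requests of an element obtain partners of different colours. So no pair is treated twice.
3. If $y$ is the target of a one-way request $(\tau,\gamma)$ of $x$, then $(x,y)$ receives $\tau$. This pair is far, and $y$ has no request mentioning the colour of $x$. So it was not treated in stages 1 and 2, and it is treated only once in stage 3.
4. Each remaining pair is far and receives a spare type.

An element $x$ obtains $n(x,\tau)+r(x,\tau)$ partners of type $\tau$ from stage 1 and from its own requests. It can obtain further ones, as a target in stage 3 or in stage 4, only if $p_x(\tau)=C$. By (L2), its actual profile is $p_x$. Hence $\varphi$ holds, and $\psi$ holds by (L6). ∎

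### 5.4. Sets generated by nested automata

It is convenient to work with sets of vectors instead of automata. Allow the transitions of a nested automaton to increment $d$ write-only output registers, which are initially zero. The set of final output vectors of accepting runs is called *generated*. A generated set is always represented by such an automaton, so Fact 2.1 decides its emptiness.

We also allow coordinates ranging over a finite set, coded by numbers, or over $\mathbb N_\infty=\mathbb N\cup\{\infty\}$, coded by $\infty\mapsto0$ and $n\mapsto n+1$.

For a finite set $Q$, a binary relation on $Q\times\mathbb N^d$ is *additive* if, whenever it relates $(q,u)$ to $(q',v)$, it relates $(q,u+t)$ to $(q',v+t)$ for all $t\in\mathbb N^d$. The following closure properties go back to Reinhardt [Rei08].

**Lemma 5.4.** *The following sets are generated, and automata for them can be computed in elementary time:*

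1. *any set defined from generated sets and linear equations by means of $\wedge$, $\vee$ and $\exists$;*
2. *the transitive closure and the reflexive transitive closure of a generated additive relation.*

*Proof.* Number the counters of each automaton so that its test sets are initial segments. Several automata can then be called as subroutines on a common initial segment of counters, with their outputs directed to fresh counters placed after that segment. Each call ends with a test of the whole segment. All tests remain nested.

(1) Linear equations reduce to the generated relations $x=0$, $x=1$ and $x+y=z$. Disjunction is nondeterministic choice, so consider an existentially quantified conjunction of atoms. Call the automaton of every atom, using a fresh counter for each argument. Then, for each variable, run a loop that decrements the counters of all its occurrences together and, if the variable is free, increments its output register. Acceptance requires all counters to be zero, so all occurrences had the same value.

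(2) Use three blocks $y,y',z$ of $d$ fresh counters, in this order, and keep the $Q$-component in the state. Guess and output the source, storing its vector in $z$. In one round, guess the next $Q$-component and generate a corresponding pair $(u,v)$ of the relation in $(y,y')$. Subtract $y$ from $z$ by a loop and test all counters up to $y$. Then transfer $y'$ to $z$ and test all counters up to $y'$. By additivity, the rounds perform exactly the steps of the relation. At the end, output the $Q$-component and transfer $z$ to the output. ∎

### 5.5. Types of words

A *word* is a labelled countable linear order, possibly empty. We write $u^\omega=uuu\cdots$ and $u^{\omega^*}=\cdots uuu$. We use the composition method in the following form.

**Fact 5.5** ([She75, Rab69]; see also [CCP18]). Let $\theta$ be an MSO sentence about words over a finite alphabet $\Lambda$. There are a finite monoid $M$, a monoid morphism $h$ from these words onto $M$, and a set $F\subseteq M$ with the following properties.

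1. A word $w$ satisfies $\theta$ if and only if $h(w)\in F$.
2. For each $s\in M$ there is an MSO sentence $\theta_s$ such that, for every countable ordered family $(w_i)_{i\in I}$ of words, $h(\prod_{i}w_i)=s$ if and only if the word $(h(w_i))_{i\in I}$ satisfies $\theta_s$. In particular, $h(u)^\omega:=h(u^\omega)$ and $h(u)^{\omega^*}:=h(u^{\omega^*})$ are well defined.
3. One can compute in primitive recursive time $M$, $F$, the values of $h$ on letters, the product, both powers, the sentences $\theta_s$, and the image under $h$ of the set of all words over any given $\Lambda'\subseteq\Lambda$.

Here $h(w)$, called the *type* of $w$, is the MSO theory of $w$ up to a suitable quantifier depth. Item 2 is Shelah's composition theorem. The tables in item 3 are obtained by satisfiability tests for MSO over countable words, which Rabin's theorem decides in primitive recursive time. Regrouping factors gives

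$$(st)^\omega=s(ts)^\omega,\qquad ss^\omega=s^\omega,\qquad (s^r)^\omega=s^\omega\quad(r\ge1).\tag{2}$$

### 5.6. Global consistency of tame words

We now study words whose letters carry numbers. Eventually each letter will summarise an entire equivalence class.

Fix a finite alphabet $\Lambda$, an MSO sentence $\theta$ about $\Lambda$-words, and a generated set $Y\subseteq\Lambda\times(\mathbb N^\ell)^4\times\mathbb N^d$. In this subsection, words have their letters in $Y$. A letter consists of a label, four vectors and a *weight*. For each of $\ell$ *kinds*, the four vectors give the numbers of *left demands*, *left supplies*, *right demands* and *right supplies* at the position. Let $M,h,F$ be given by Fact 5.5. The type $h(w)$ of a word is the type of its sequence of labels.

A *left assignment* is an injection that sends every left demand to a left supply of the same kind at a strictly earlier position. A *right assignment* sends right demands injectively to right supplies of the same kind at strictly later positions. A demand together with its image is an *arc*. A *cut* is a downward closed set of positions, and an arc *crosses* it if exactly one of its ends lies in it. A position is *left-active* if it has a left demand or a left supply, and *right-active* if it has a right demand or a right supply.

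**Definition 5.6.** A word is *feasible* if its labels satisfy $\theta$, it has both assignments, and only finitely many of its positions have nonzero weight. Its weight is the sum of the weights of its positions. A feasible word is *tame* if moreover

- its left-active positions are well-ordered by $<$ and its right-active positions by $>$, and
- the assignments can be chosen so that every cut is crossed by finitely many arcs.

**Proposition 5.7.** *One can compute in primitive recursive time a generated set $Z\subseteq\mathbb N^d$ that contains the weight of every tame word and contains only weights of feasible words.*

The proof takes the rest of this subsection. We first treat *left words*, that is, words with no right-active position and with all weights zero. *Right words* are defined symmetrically, and a word that is both is *neutral*.

For any word $u$ and $n,n'\in\mathbb N^\ell$, write $n\xrightarrow{u}n'$ if $u$ has a left assignment after we put $n$ additional left supplies before it and $n'$ additional left demands after it. For a single letter with left demand vector $\delta$ and left supply vector $\sigma$, this means

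$$\delta\le n\quad\text{and}\quad n'\le n-\delta+\sigma.\tag{3}$$

The relation has three properties.

- **(A1)** If $n\xrightarrow{u}n'$ and $n''\le n'$, then $n+t\xrightarrow{u}n''+t$ for all $t\in\mathbb N^\ell$.
- **(A2)** If $n\xrightarrow{u}n'$ and $n'\xrightarrow{v}n''$, then $n\xrightarrow{uv}n''$.
- **(A3)** If $n\xrightarrow{u}n$, then $n\xrightarrow{u^\omega}0$.

The first is clear. For the other two, identify the additional supplies before each factor with the additional demands after the preceding factor, and follow arcs backwards. Each demand reaches a supply after finitely many steps, since only finitely many factors precede it. Paths starting at different demands are disjoint, because all the assignments are injective.

We describe left words by sets of triples in $\mathbb N^\ell\times M\times\mathbb N^\ell$. A triple $(n,s,n')$ is *realised* if $n\xrightarrow{u}n'$ for some left word $u$ of type $s$. A set of triples is *monotone* if with $(n,s,n')$ it contains $(n+t,s,n''+t)$ for all $t$ and all $n''\le n'$. The *composition* of $(n,s,n')$ and $(n',s',n'')$ is $(n,ss',n'')$. We write $T^+$ for the closure of a set $T$ under composition.

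Let $\mathit{Base}$ consist of the triples $(n,h(u),n')$ such that $n\xrightarrow{u}n'$ and $u$ is a one-letter left word or a neutral word. Put

$$\mathit{Loop}(T)=\{(n+t,\,e^\omega,\,t') : (n,e,n)\in T,\ ee=e,\ t'\le t\},$$

$$L_0=\mathit{Base}^+,\qquad L_{i+1}=(\mathit{Base}\cup\mathit{Loop}(L_i))^+,\qquad L=L_{|M|+1}.$$

By induction, the sets $L_i$ are monotone and increasing. By (A1)–(A3), all their triples are realised.

These sets are also generated. The one-letter part of $\mathit{Base}$ is defined from $Y$ by (3). The neutral part is defined by $n'\le n$ together with a disjunction over $\Lambda'\subseteq\Lambda$, saying that $(\lambda,\vec0)\in Y$ for all $\lambda\in\Lambda'$ and that $s$ is the type of a word over $\Lambda'$. Lemma 5.4(1) covers these definitions and that of $\mathit{Loop}$. For a monotone set $T$, we obtain $T^+$ from Lemma 5.4(2), applied to the relation that takes $(r,n)$ to $(rs,n')$ whenever $(n,s,n')\in T$, starting from $r=1$.

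The next lemma says that deeper nesting of loops gives nothing new. Intuitively, if the body of a loop contains an inner loop that is algebraically as complex as the body itself, then the outer loop can be replaced by a prefix of its body. The computation in $M$ is of a kind familiar from the algebraic theory of countable words, cf. [CS15].

**Lemma 5.8.** $\mathit{Loop}(L)\subseteq L$.

*Proof.* Call $r$ a *factor* of $s$ if $s\in MrM$, and let $\rho(s)\le|M|$ be the number of factors of $s$. For an idempotent $f$, call $(n+t,f^\omega,t')$ a *shallow $f$-loop* if $(n,f,n)\in L_{\rho(f)}$ and $t'\le t$. Such a triple belongs to $L_{\rho(f)+1}$.

Let $H$ be the closure under composition of $\mathit{Base}$ and all shallow loops. Then $H$ is monotone and $H\subseteq L$. It suffices to prove $\mathit{Loop}(H)\subseteq H$, since then $L_i\subseteq H$ for all $i$, and so $H=L$.

Take $(n,e,n)\in H$ with $e$ idempotent, and let $t'\le t$. Write $(n,e,n)$ as a composition of triples from $\mathit{Base}$ and shallow loops. If a shallow $f$-loop occurs in it, then $e=xf^\omega y$, where $x$ and $y$ are the products of the types before and after this occurrence. As $f^\omega=ff^\omega$, every factor of $f$ is a factor of $e$. In particular $\rho(f)\le\rho(e)$.

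Suppose first that $\rho(f)<\rho(e)$ for all these occurrences. Then $(n,e,n)\in L_{\rho(e)}$, so $(n+t,e^\omega,t')$ is a shallow $e$-loop and lies in $H$.

Otherwise fix an occurrence with $\rho(f)=\rho(e)$. Then $e$ and $f$ have the same factors, so $e$ is a factor of $f$. Put $a=xf$, $b=f^\omega y$ and $g=ba$. We have $ab=e$ and $g\in fMf$. Since $e=ee=agb$, the element $g$ is a factor of $f$, say $f=pgq$. Hence

$$f=(fpf)\,g\,(fqf).$$

The set $fMf$ is a finite monoid with identity $f$, and in a finite monoid every factor of the identity is invertible. So $g^r=f$ for some $r\ge1$. By (2),

$$e^\omega=(ab)^\omega=ag^\omega=af^\omega=xf^\omega.$$

Now stop the composition just after the chosen occurrence. This gives a triple $(n,xf^\omega,n'')=(n,e^\omega,n'')$ in $H$. By monotonicity, $H$ contains $(n+t,e^\omega,t)$, and hence $(n+t,e^\omega,t')$. ∎

Fix a tame word $w$ with assignments as in Definition 5.6. For a cut $K$, let $n_K\in\mathbb N^\ell$ count the left arcs of each kind that cross $K$. For cuts $K\subseteq K'$, let $w[K,K']$ be the restriction of $w$ to $K'\setminus K$.

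**Lemma 5.9.** *Suppose that $u=w[K,K']$ is a left word. Let $t\in\mathbb N^\ell$ be such that, for each kind $c$, at least $t(c)$ left arcs of kind $c$ cross both $K$ and $K'$. Then $(n_K-t,\,h(u),\,n_{K'}-t)\in L$.*

*Proof.* An arc crossing both cuts crosses every cut between them. We use induction on the order type $\alpha$ of the left-active positions of $u$, which is a countable ordinal.

If $\alpha=0$, then $u$ is neutral and $n_K=n_{K'}$, so the triple is in $\mathit{Base}$.

If $\alpha$ is a successor, let $K_1$ and $K_2$ be the cuts just before and just after the last left-active position of $u$. Let $y$ be its letter, with left demands $\delta$ and left supplies $\sigma$. The arcs of these demands cross $K_1$ but not $K'$, so $\delta\le n_{K_1}-t$. Also $n_{K_2}\le n_{K_1}-\delta+\sigma$. By (3), $(n_{K_1}-t,h(y),n_{K_2}-t)\in\mathit{Base}$. Compose this triple with those given by the induction hypothesis for $w[K,K_1]$ and $w[K_2,K']$.

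If $\alpha$ is a limit, choose an increasing $\omega$-sequence cofinal among the left-active positions of $u$. Let $K_0\subsetneq K_1\subsetneq\cdots$ be the cuts just after its members. Let $K_\infty$ be their union and $p=n_{K_\infty}$, so that $t\le p$. Passing to subsequences, we can successively ensure that

- every left arc crossing $K_\infty$ crosses all $K_i$, since there are finitely many such arcs;
- all $w[K_i,K_j]$ with $i<j$ have the same type $e$, by Ramsey's theorem, and then $e$ is idempotent;
- $n_{K_0}\le n_{K_1}$, by Dickson's lemma.

The left-active positions of $w[K,K_1]$ have order type less than $\alpha$. So the induction hypothesis, used with $p$ in place of $t$, gives $(n_{K_0}-p,\,e,\,n_{K_1}-p)\in L$. By monotonicity, $(n_{K_0}-p,\,e,\,n_{K_0}-p)\in L$. Lemma 5.8 now yields

$$(n_{K_0}-t,\ e^\omega,\ p-t)\in L.$$

Here $e^\omega$ is the type of $w[K_0,K_\infty]$. Compose this triple with those given by the induction hypothesis for $w[K,K_0]$ and for the neutral word $w[K_\infty,K']$. ∎

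**Lemma 5.10.** *Every tame word is a finite concatenation of single letters, left words and right words.*

*Proof.* Let $W_L$ and $W_R$ be the sets of left-active and right-active positions. Their intersection is well-ordered in both directions, hence finite. Let $G$ be the set of all $x$ such that, for some $y\in W_R$, $x$ is the least element of $W_L$ strictly above $y$.

The set $G$ is finite. Otherwise, being well-ordered, it would contain a sequence $x_1<x_2<\cdots$. The corresponding positions $y_i$ would satisfy $y_i<x_i\le y_{i+1}$ and form an infinite increasing sequence in $W_R$.

Treat as single letters the finitely many positions that lie in $G$, lie in $W_L\cap W_R$, or have nonzero weight. In each remaining interval no element of $W_R$ precedes an element of $W_L$, as otherwise the interval would meet $G$. So the interval is a left word followed by a right word. ∎

*Proof of Proposition 5.7.* Write $m\xleftarrow{u}m'$ if $u$ has a right assignment after we put $m$ additional right demands before it and $m'$ additional right supplies after it. Apply the construction of $L$ to mirror images, using the reversed product and the power $\omega^*$, and write the resulting triples in reverse. We obtain a generated set $R$ of triples $(m,s,m')$ that is closed under adding the same vector to $m$ and $m'$. Each of its triples is realised by a right word $u$ of type $s$ with $m\xleftarrow{u}m'$, and $R$ satisfies the mirror image of Lemma 5.9.

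Consider the following steps from a tuple $(r,n,m,g)\in M\times\mathbb N^\ell\times\mathbb N^\ell\times\mathbb N^d$:

1. to $(r\,h(y),n',m',g+g')$, if $y\in Y$ has weight $g'$, $n\xrightarrow{y}n'$ and $m\xleftarrow{y}m'$;
2. to $(rs,n',m,g)$, if $(n,s,n')\in L$;
3. to $(rs,n,m',g)$, if $(m,s,m')\in R$.

They form a generated additive relation. Let $Z$ be the set of all $g$ such that some $(s,0,0,g)$ with $s\in F$ is reachable from $(1,0,0,0)$. By Lemma 5.4, $Z$ is generated, and the whole construction is primitive recursive.

Given such a sequence of steps, concatenate letters and words realising them. A left word $u$ satisfies $m\xleftarrow{u}m$, and a right word $u$ satisfies $n\xrightarrow{u}n$. By (A2) and its mirror image, the concatenation has both assignments. It is therefore feasible, with weight $g$.

Conversely, factorise a tame word by Lemma 5.10. At each boundary record the type of the prefix, the numbers of crossing left and right arcs, and the weight of the prefix. A single letter gives a step of the first kind. A left word gives a step of the second kind, by Lemma 5.9 with $t=0$ and because no right arc has an end in it. Symmetrically, a right word gives a step of the third kind. Hence the weight of the word is in $Z$. ∎

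### 5.7. Global consistency of arbitrary words

We now allow infinite numbers and arbitrary matchings. Intuitively, once infinitely many supplies have been set aside, all later demands can be met, and MSO can check that this has happened. What remains before that point is tame.

Let $X\subseteq\Lambda\times\mathbb N_\infty^d$ be generated, let $\theta$ be an MSO sentence about $\Lambda$-words, and let $(a_1,b_1),\dots,(a_\ell,b_\ell)$ be pairs of coordinates in $\{1,\dots,d\}$. A position with letter $(\lambda,v)\in X$ carries $v(a)$ *$a$-tokens* for each coordinate $a$, countably infinitely many if $v(a)=\infty$.

A word over $X$ is *balanced* if its labels satisfy $\theta$ and, for each $c$, some bijection from the $a_c$-tokens onto the $b_c$-tokens sends every token to a strictly later position. The *total* of the word is the sum of its vectors in $\mathbb N_\infty^d$.

**Proposition 5.11.** *The set of totals of balanced words is generated, and an automaton for it can be computed in primitive recursive time.*

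*Proof.* Given injections $f$ and $f'$ in opposite directions between two sets, the proof of the Cantor–Bernstein theorem gives a bijection contained in $f\cup f'^{-1}$. The bijection for $c$ therefore exists if and only if two *requirements* are met.

- The *left* one asks for an injection of the $b_c$-tokens (its demands) into the $a_c$-tokens (its supplies) that sends each token to a strictly earlier position.
- The *right* one asks for an injection of the $a_c$-tokens (its demands) into the $b_c$-tokens (its supplies) that sends each token to a strictly later position.

Since generated sets are closed under union, we may fix the set $D$ of coordinates in which the total is to be infinite. We define an instance $Y,\theta'$ of Section 5.6.

To form a letter of $Y$, take $(\lambda,v)\in X$ with $v$ finite outside $D$. For each requirement, with supply coordinate $a$ and demand coordinate $b$, choose

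- a *reserve* $r\in\{0,1,\infty\}$ and a number $\sigma\in\mathbb N$ of supplies such that $\sigma+r\le v(a)$;
- whether the position is *postponed* for this requirement;
- a number $\delta\in\mathbb N$ of demands, which must be $0$ if the position is postponed and $v(b)$ otherwise.

The numbers $\delta$ and $\sigma$ form the four vectors of the letter. Its weight is $v$ with the coordinates in $D$ set to zero. Its label records $\lambda$, the reserves, the postponement marks, and whether each coordinate of $v$ is zero, finite and positive, or infinite. By Lemma 5.4, $Y$ is generated.

The sentence $\theta'$ says that

- $\theta$ holds,
- each coordinate in $D$ has infinite sum, and
- if a position is postponed for a left (right) requirement, then the reserves for that requirement strictly to its left (right) have infinite sum.

This is expressible in MSO, because a set of positions is finite exactly when each of its nonempty subsets has a least and a greatest element.

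Let $Z$ be given by Proposition 5.7, and let $g^D$ denote $g$ with the coordinates in $D$ set to $\infty$. We claim that $\{g^D:g\in Z\}$ is the set of those totals of balanced words that are infinite exactly in $D$. This follows from the two statements below.

*A feasible word of weight $g$ yields a balanced word of total $g^D$.* Replace each letter by a letter of $X$ from which it was formed. The total is $g^D$. For each requirement, view the $\sigma$ supplies and the $r$ reserved tokens of a position as disjoint sets of its supply tokens. The assignment meets all demands at non-postponed positions. Enumerate the other demands in order type at most $\omega$. Each has infinitely many reserved tokens on the required side, so we can give it one that has not been used yet. Thus all requirements are met.

*A balanced word whose total is infinite exactly in $D$ yields a tame word whose weight agrees with that total outside $D$.* We treat each requirement separately. By symmetry, consider a left one, and fix an injection meeting it. Let $J$ be the set of positions $i$ such that

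- (a) the positions strictly below $i$ that carry a supply token are well-ordered, and
- (b) every cut consisting of positions strictly below $i$ is crossed by finitely many arcs of the injection.

The set $J$ is downward closed. *Keep* the arcs whose demand lies in $J$; both their ends lie in $J$. Mark the positions outside $J$ as postponed. At each position, let $\sigma$ be the number of supply tokens on kept arcs. Let $r$ be $0$, $1$ or $\infty$ according as the number of its other supply tokens is zero, finite and positive, or infinite. We verify three facts.

First, every cut is crossed by finitely many kept arcs. Indeed, a cut crossed by a kept arc omits some $i\in J$, so (b) applies to it. Considering the cuts just before and just after a position, we see that all numbers $\delta$ and $\sigma$ are finite.

Second, the positions active for this requirement are well-ordered. They lie in $J$, and the positions of $J$ with supply tokens are well-ordered by (a). Suppose that $i_1>i_2>\cdots$ are positions of $J$ with demands. For each $n$, pick an arc from $i_n$ to a supply at a position $p_n<i_n$. The $p_n$ lie in a well-ordered set, so after passing to a subsequence we have $p_1\le p_2\le\cdots$. Then $p_n<i_m$ for all $n,m$. All these arcs cross the cut formed by the positions below every $i_m$, contrary to (b) for $i_1$.

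Third, the reserves strictly below any $i\notin J$ have infinite sum. If (a) fails for $i$, there is an infinite descending sequence of positions with supply tokens below $i$. Condition (a) fails for each of them too, so they lie outside $J$ and have nonzero reserves. If (b) fails for $i$, some cut below $i$ is crossed by infinitely many arcs, of which only finitely many are kept. So infinitely many supply tokens below $i$ are not on kept arcs, and again the reserves have infinite sum.

Make these choices for all requirements. The kept arcs form the two assignments, and $\theta'$ holds. A finite union of well-ordered subsets of a linear order is well-ordered. Only finitely many weights are nonzero, as the total is finite outside $D$. Hence the resulting word is tame. ∎

### 5.8. Main theorem

**Theorem 5.12.** *The following problem is decidable and Ackermann-complete: given $k$, a $\mathrm C^2(*,*,I_k)$ sentence $\varphi$ and a monadic constraint $\psi$, does $\varphi\wedge\psi$ have a countable $k$-nested model? The same holds for every fixed $k\ge0$.*

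*Proof.* Finiteness is a monadic constraint, so Theorem 4.1 gives the lower bound. For the upper bound, take $\Gamma$, $\psi'$ and the matching constraints $(A_1,B_1,j_1),\dots,(A_q,B_q,j_q)$ from Proposition 5.3.

For $0\le j\le k+1$, a *$j$-block* is a $\Gamma$-labelled $k$-nested order that consists of one $E_j$-class. A $0$-block is a single element. For $j\ge1$, a $j$-block is the same thing as a nonempty countable ordered family of $(j-1)$-blocks. A $j$-block is *valid* if it satisfies all matching constraints of level at most $j$. We must decide whether some valid $(k+1)$-block satisfies $\psi'$.

We encode blocks by words, using fresh letters $\#_1,\dots,\#_{k+1}$. The code of a $0$-block is its label. The code of a $j$-block is $\#_j$ followed by the concatenation of the codes of its $(j-1)$-blocks. In the code of a $(k+1)$-block, two $\Gamma$-positions are $E_j$-equivalent exactly when no $\#_j$ lies between them. The successor relation is definable from the order. Hence $\psi'$ translates into an MSO sentence about codes. Apply Fact 5.5 to this sentence, obtaining $M$, $h$, $F$ and the sentences $\theta_s$.

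The *summary* of a block is the pair $(s,v)\in M\times\mathbb N_\infty^{2q}$, where $s$ is the type of its code, and $v(2c-1)$ and $v(2c)$ count its elements with labels in $A_c$ and in $B_c$. Let $X_j$ be the set of summaries of valid $j$-blocks. We compute an automaton generating $X_j$ by induction on $j$. The set $X_0$ is finite.

Let $j\ge1$. A $j$-block satisfies the constraints of level below $j$ exactly when all its $(j-1)$-blocks are valid. It satisfies $(A_c,B_c,j)$ exactly when, in the word of summaries of its $(j-1)$-blocks, the $(2c-1)$-tokens can be mapped bijectively onto the $2c$-tokens with each token sent to a strictly later position.

For $s\in M$, apply Proposition 5.11 to $X_{j-1}$, the sentence "$\theta_s$ holds and the word is nonempty", and the pairs $(2c-1,2c)$ with $j_c=j$. Let $V_s$ be the resulting set of totals. Then

$$X_j=\bigcup_{s\in M}\{h(\#_j)\,s\}\times V_s,$$

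which is generated.

Finally, $\varphi\wedge\psi$ has a countable $k$-nested model if and only if the generated set $X_{k+1}\cap(F\times\mathbb N_\infty^{2q})$ is nonempty. Its automaton is obtained by iterating a primitive recursive construction $k+1$ times, so the whole reduction is primitive recursive. Fact 2.1 completes the proof. ∎

**Corollary 5.13.** *Satisfiability of $\mathrm C^2(*,*,I_k)$, with $k$ part of the input, is Ackermann-complete over finite $k$-nested structures, over those of order type $\omega$, over those of order type $\mathbb Z$, and over well-ordered ones. It belongs to Ackermann over those of order type $\mathbb Q$, over scattered ones, and over all $k$-nested structures.*

*Proof.* Among countable orders, each of these classes is definable in MSO. Each is also closed under elementary substructures, so by the Löwenheim–Skolem theorem it suffices to consider countable models. Apply Theorems 5.12 and 4.1. ∎

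**Corollary 5.14.** *Finite and general satisfiability are decidable, and belong to Ackermann, for $\mathrm C^2$ with any number of nested total preorders ${\preceq_1}\subseteq\dots\subseteq{\preceq_k}$ and arbitrary further unary and binary predicates.*

*Proof.* Replace $x\preceq_j y$ by $x<y\vee E_j(x,y)$. In any $k$-nested order these formulas define nested total preorders. Conversely, every chain of nested total preorders arises in this way: order each class of $\preceq_1$ linearly, and let $E_j$ be the equivalence of $\preceq_j$. ∎

## 6. Conclusion

The decidability of $\mathrm C^2$ with a linear order extends from finite orders to every MSO-definable class of countable orders, and it survives the addition of any number of nested convex equivalences. The resulting problem is Ackermann-complete. Two convex equivalences that need not be nested, or one together with the successor relation on its classes, already make finite satisfiability undecidable.

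Our lower bounds rely on the ability to force a finite interval. We therefore do not claim that the Ackermann upper bound is optimal for general satisfiability without monadic constraints. We leave open the exact complexity of that problem for nested preorders, and its dependence on their number. Another question is whether the method extends to quantifiers that count modulo a fixed number.
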